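# The Number of Cycles in a Scaling Phase for Multicommodity Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scaling algorithm of Schneur and Orlin solves a quadratic penalty problem by sending $\delta$ units of flow around negative cycles and then halving $\delta$. The known bound on the number of cycles doubles with each phase. We study the version of the algorithm that cancels only sufficiently negative cycles. For feasible problems with zero costs, we determine the worst case number of cycles per phase on every network, up to a polynomial factor. It is the square of a ratio read from the metric inequalities of the network, and it does not depend on $\delta$. In particular, it is polynomial wherever the cut condition is sufficient. For a fixed undirected demand graph, it is polynomial exactly when there are no three disjoint demand edges. We also show how the growth rate of the penalty parameter affects problems with costs.

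## 1. Introduction

Multicommodity flow models describe traffic, freight or messages that compete for the capacity of one network. A simple way to solve them is to replace the capacities by a penalty and to improve one commodity at a time. Schneur and Orlin [1995] combined this idea with scaling. A phase of their algorithm repeatedly sends $\delta$ units of a single commodity around an improving cycle. Between phases, $\delta$ is halved and the penalty parameter $\rho$ is multiplied by a constant $R<2$. They bound the number of cycles in a phase by $2nD/\delta$, where $n$ is the number of nodes and $D$ is the total demand.

Scaling is meant to keep every phase short, but this bound doubles from one phase to the next. We therefore ask: *on which networks does scaling actually keep the phases short?*

For one commodity, short phases follow from proximity theorems such as that of Hochbaum and Shanthikumar [1990]. Their bounds depend on the subdeterminants of the constraint matrix, and the first order method of Cole, Hertrich, Tao and Végh [2024] depends on a related parameter. Subdeterminants are exponential already for two commodities. The general approximation schemes, from Garg and Könemann [2007] to Chen, Graur and Sidford [2025], have running times polynomial in $1/\varepsilon$. Dependence on $\log(1/\varepsilon)$ is obtained by interior point methods (see van den Brand and Zhang [2023]), and several special classes have exact algorithms of their own. Itai [1978] and Ding, Kyng and Zhang [2022] showed that two directed commodities can simulate any linear program. We know of no earlier work that identifies the networks on which a cycle canceling method converges quickly.

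In this paper we associate with each network a number $\sigma$, its *resolution*. Let $m$ be the number of arcs and $K$ the number of commodities. For feasible instances, and for the restricted cycle search under which the bound $2nD/\delta$ was stated, we prove the following.

* With zero costs, the worst case number of cycles in a phase after the first is at most $36(nmK\sigma)^2$. If $\sigma>1$, it is at least $\sigma^2/8$. The worst case is over capacities, demands and starting flows, and both bounds hold however the cycles are selected.
* Wherever the cut condition is sufficient, $\sigma\le\sqrt m$. On all these networks the unmodified zero cost algorithm reaches excess $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.
* For each fixed demand graph, the zero cost phases are either always polynomial or sometimes exponential. We locate the boundary for both directed and undirected networks.
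* With nonnegative costs, the excluded rate $R=2$ gives convergence with phases of bounded length, provided that $\delta\rho$ is small enough. Every $R<2$ gives phases of unbounded length whenever the capacities affect the optimal cost.
* The bound $2nD/\delta$ is tight up to a power of $\log(1/\delta)$, even for two commodities.

Our main tool is a rerouting lemma. Its mechanism is close to the vertex-facet arguments that Garber and Hazan [2016] and Beck and Shtern [2017] use for conditional gradient methods. We apply it to the cone of feasible demands and capacities, where it also has a converse. This brings the classical theory of multiflows to bear on the running time, even where subdeterminants are exponential.

Section 2 describes the algorithm and states the main theorem. Section 3 develops two lemmas, and Section 4 contains the performance analysis. Section 5 treats particular classes of networks, and Section 6 concludes.

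## 2. The Scaling Algorithm and the Resolution of a Network

A *network* consists of a directed graph with $n$ nodes and $m$ arcs, a set of capacitated arcs, and $K$ pairs of distinct terminals $s(k),t(k)$, each joined by a directed path. We write $h=nmK$. An undirected edge $ij$ is represented in the usual way, by a capacitated arc $(p,q)$ on two new nodes and uncapacitated arcs $(i,p),(j,p),(q,i),(q,j)$.

An *instance* specifies demands $b_k\ge0$, capacities $u_a\ge0$ and costs $c_a^k\ge0$. Let $B$ be the largest demand and $C$ the largest cost. A *flow* is a vector $x=(x_a^k)\ge0$ that satisfies the supply/demand constraints. Its load on arc $a$ is $y_a=\sum_kx_a^k$. Its excess is $e_a=\max\{0,y_a-u_a\}$ on capacitated arcs and zero elsewhere. The flow is *feasible* if $e=0$, and the instance is feasible if it has such a flow. Norms without a subscript are Euclidean. The penalty problem is

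$$[\mathrm{PMM}(\rho)]\qquad \text{Min } f_\rho(x)=c\cdot x+\rho\|e\|^2\quad\text{over all flows }x. \tag{1}$$

A *$\delta$-cycle* is a simple undirected cycle, with a direction and a commodity $k$, whose backward arcs each carry at least $\delta$ units of $k$. To cancel it is to send $\delta$ units around it. Its cost is the resulting change in $f_\rho$, and its mean cost is its cost per arc.

```
begin
   choose a starting flow x and a value ρ > 0;
   δ := the least power of 2 that is at least B;
   repeat
      cancel δ-cycles, subject to rules (i) and (ii);     {one phase}
      δ := δ/2;  ρ := R·ρ;
end
```

The two rules are:

(i) Every canceled cycle has cost at most $-\delta^2\rho$.

(ii) When the phase ends, no $\delta$-cycle has mean cost below $-\delta^2\rho$.

The restricted search in Section 4.2 of Schneur and Orlin obeys both rules. Their unrestricted search always obeys (ii). It also obeys (i) if the costs are zero, the data and starting flow are integral, and $\delta\le1$. We impose no termination test or upper bound on $\rho$, since we are interested in all phases. When $c=0$ we obtain their feasibility version. The value of $\rho$ is then immaterial, and we set it to 1.

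**Metric inequalities.** Let $\ell\ge0$ be a vector of arc lengths that vanishes on uncapacitated arcs, and let $d_k(\ell)$ be the distance from $s(k)$ to $t(k)$. An instance is feasible if and only if

$$\ell\cdot u-\sum_k b_kd_k(\ell)\ge0 \tag{2}$$

for every such $\ell$ (Iri [1971], Onaga and Kakusho [1971]).

We need the irredundant inequalities of this kind. The feasible pairs $(b,u)$ form a full-dimensional polyhedral cone $\mathcal F$. It has one generator for a unit of flow on each simple path of each commodity, and one for a unit of unused capacity on each capacitated arc. Thus $\ell\cdot u-\mu\cdot b\ge0$ is valid for $\mathcal F$ exactly when $\ell\ge0$ and $\mu_k\le d_k(\ell)$ for all $k$. Such an inequality is the sum of (2) and nonnegative multiples of the inequalities $b_k\ge0$. Hence every facet is given either by some $b_k\ge0$ or by (2) with $\ell\ne0$. In the second case we call $\ell$ *essential*.

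**Resolution.** A *route* of commodity $k$ is a simple directed path from $s(k)$ to $t(k)$ or a simple directed cycle. The *detour* of a path $P$ is $\ell(P)-d_k(\ell)$, and the detour of a cycle is its length. Let $g(\ell)$ be the least positive detour of any route, or $\infty$ if there is none. The *resolution* of the network is

$$\sigma=\max\Big\{1,\ \max_{\ell\text{ essential}}\ \|\ell\|/g(\ell)\Big\}. \tag{3}$$

It is finite and does not depend on demands, capacities or costs. We now state the main result, which is proved in Section 4.1.

**Theorem 1:**

Suppose that the costs are zero.

a) On a feasible instance, every phase ends with $\|e\|\le3h\sigma\delta$, and every phase after the first cancels at most $36h^2\sigma^2$ cycles.

b) If $\sigma>1$, the network has a feasible instance with integral data, and a starting flow, for which every execution cancels at least $\sigma^2/8$ cycles in some phase after the first.

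## 3. Optimality Conditions and Rerouting

We first express approximate optimality as a comparison with an arbitrary flow.

**Lemma 1:**

Let $x$ satisfy rule (ii), and let $y$ and $e$ be its load and excess. For every flow $x'$, with load $y'$,

$$c\cdot(x-x')+2\rho\,e\cdot(y-y')\le2\delta\rho\|x-x'\|_1+\delta h(C+2\rho\|e\|). \tag{4}$$

The last term may be omitted if all entries of $x$ are multiples of $\delta$. If $x'$ is feasible, then $e\cdot(y-y')\ge\|e\|^2$.

**Proof:**

Decompose $x'-x$ into single commodity cycles $Q$, with weights $w_Q>0$ and signed incidence vectors $\chi_Q$ that agree in sign with $x'-x$. Then $\sum_Qw_Q|Q|=\|x-x'\|_1$. For a cycle of commodity $k$, put $\theta_Q=(c^k+2\rho e)\cdot\chi_Q$. The left side of (4) equals $-\sum_Qw_Q\theta_Q$.

Write $r_+=\max\{0,r\}$. Since $(r+s)_+^2\le r_+^2+2r_+s+s^2$, a $\delta$-cycle $Q$ costs at most $\delta\theta_Q+\delta^2\rho|Q|$. By (ii) it costs at least $-\delta^2\rho|Q|$. Hence $-\theta_Q\le2\delta\rho|Q|$, and these cycles account for the first term on the right.

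Each remaining cycle has a backward arc with $0<x_a^k<\delta$. The cycles of commodity $k$ through that arc have total weight at most $x_a^k$. The remaining cycles therefore have total weight at most $mK\delta$, and each has $-\theta_Q\le n(C+2\rho\|e\|)$. There are no such cycles if $x$ is a multiple of $\delta$.

Finally, if $x'$ is feasible, then $y_a-y_a'\ge e_a$ wherever $e_a>0$. ∎

To use (4), we need a feasible flow close to $x$.

**Lemma 2:**

Let $x$ be a flow with excess $e$ in a feasible instance. Then there is a feasible flow $x'$ with $\|x-x'\|_1\le2h\sigma\|e\|$.

**Proof:**

Decompose $x$ into at most $mK$ routes $J$ with weights $w_J$. Fix any $t\ge\sigma\|e\|$, and remove $\hat w_J=\min\{w_J,t\}$ units from each route. Let $\hat x$ be the removed flow, $\hat y$ its load and $\hat b$ the demand that it served. The capacity left free is $\hat u=u-y+\hat y$.

We claim that $(\hat b,\hat u)\in\mathcal F$. Since $\hat b\ge0$, it suffices to check (2) for each essential $\ell$. If $r_J$ denotes the detour of $J$, then

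$$\ell\cdot\hat u-\sum_k\hat b_kd_k(\ell)=\ell\cdot(u-y)+\sum_J\hat w_Jr_J. \tag{5}$$

Suppose first that every route with positive detour was removed entirely. Then the last sum equals $\sum_Jw_Jr_J=\ell\cdot y-\sum_kb_kd_k(\ell)$. So (5) equals the left side of (2) for the original instance, which is nonnegative.

Otherwise, some route with positive detour has $\hat w_J=t$. Then (5) is at least $-\|\ell\|\|e\|+t\,g(\ell)$, which is nonnegative by (3). This proves the claim.

Consequently $\hat b$ can be routed on simple paths within the capacities $\hat u$. Call this flow $\tilde x$. Then $x'=x-\hat x+\tilde x$ is feasible. Each of $\hat x$ and $\tilde x$ consists of routes with at most $n$ arcs and of total weight at most $mKt$. Thus

$$\|x-x'\|_1\le2ht. \tag{6}$$

Taking $t=\sigma\|e\|$ completes the proof. ∎

## 4. Performance Analysis

### 4.1 The feasibility problem

**Proof of Theorem 1:**

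a) Let $x$ be the flow at the end of a phase, and take $x'$ from Lemma 2. With $c=0$ and $\rho=1$, Lemma 1 gives

$$2\|e\|^2\le4\delta h\sigma\|e\|+2\delta h\|e\|.$$

Hence $\|e\|\le3h\sigma\delta$. The next phase has step $\delta'=\delta/2$ and starts with objective value at most $36h^2\sigma^2\delta'^2$. Each of its cycles lowers this nonnegative value by at least $\delta'^2$.

b) Choose an essential $\ell$ that attains (3), scaled so that $g(\ell)=1$ and $\|\ell\|=\sigma$. Let $J$ be a route with detour 1, say of commodity $k$. For an integer $M\ge2$, let $x^0$ place one unit on $J$ and $M$ units on every shortest simple path of every commodity. Let $b$ be its demands and $y^0$ its load. On the capacitated arcs set

$$u_a=y_a^0-\ell_a/\sigma^2\ \text{ if }\ell_a>0,\qquad u_a=y_a^0+M\ \text{ if }\ell_a=0.$$

Then (2) holds with equality for $\ell$. Moreover, $(b,u)=Mv+v'$, where $v$ is the sum of all generators on the facet defined by $\ell$, and $v'$ is a fixed vector in the hyperplane of that facet. Since $v$ is in the relative interior of the facet, the instance is feasible for large $M$. The excess of $x^0$ is $\ell/\sigma^2$, so its objective value is $1/\sigma^2$.

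We next show that one unit of flow has to move. For each commodity, take as node potentials the distances from its source, with one large common value on unreachable nodes. The resulting reduced lengths $\bar\ell_a^{\,j}$ are nonnegative, and every flow satisfies

$$\sum_{j,a}\bar\ell_a^{\,j}x_a^j=\ell\cdot y-\sum_jb_jd_j(\ell)=\ell\cdot(y-u)\le\sigma\|e\|.$$

The reduced lengths $\bar\ell^{\,k}_a$ on $J$ sum to 1, so some arc $a$ of $J$ has $\bar\ell_a^{\,k}>0$. By part (a), the excess tends to zero. Hence $x_a^k$, which starts at a value of at least 1, tends to zero. The step sizes of all canceled cycles must therefore sum to at least 1.

By (i), a cycle with step $\delta\ge2/\sigma^2$ lowers the objective by at least $2\delta/\sigma^2$. The objective starts at $1/\sigma^2$, so the steps of these cycles sum to at most $1/2$. The remaining phases have values of $\delta$ that sum to less than $4/\sigma^2$, and together they move at least $1/2$ unit. One of them must cancel at least $\sigma^2/8$ cycles. It is not the first phase, whose step is at least $M$.

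The data are rational. The argument is unchanged if all flows, data and step thresholds are multiplied by a common denominator, so the data may be taken integral. ∎

### 4.2 Costs and the growth of the penalty parameter

Now fix a network and costs with $C>0$. The dual of the path formulation has a pointed feasible region that does not depend on $(b,u)$. Let $\mathcal D$ be the finite set of arc price vectors $\lambda\ge0$ at its vertices. Every feasible instance has optimal cost

$$z^*=\max_{\lambda\in\mathcal D}\Big\{\sum_kb_kd_k(c^k+\lambda)-\lambda\cdot u\Big\}. \tag{7}$$

Let $\Lambda$ be the larger of $C$ and $\max_{\lambda\in\mathcal D}\|\lambda\|$. Let $\gamma$ be the smaller of $\Lambda$ and the least positive detour under any of the lengths $c^k+\lambda$ with $\lambda\in\mathcal D$. Put $\Gamma=\max\{\Lambda,\gamma\sigma\}$. These constants depend only on the network and the costs. Since $\sum_kb_kd_k(c^k+\lambda)\le c\cdot x+\lambda\cdot y$, every flow satisfies

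$$c\cdot x\ge z^*-\Gamma\|e\|. \tag{8}$$

**Theorem 2:**

Suppose that the instance is feasible and $1<R\le2$.

a) A phase with $\delta\rho\le\gamma/(8h)$ ends with $\|e\|\le2\Gamma/\rho$ and $|c\cdot x-z^*|\le4\Gamma^2/\rho$. The next phase, with parameters $\delta'$ and $\rho'$, cancels at most $9\Gamma^2/(\delta'\rho')^2$ cycles.

b) If $R<2$ and $z^*$ exceeds the cost $z_0$ of the shortest path routing, then infinitely many phases cancel $\Omega(1/(\delta\rho))$ cycles. The implied constant depends on the instance and on $R$.

**Proof:**

a) Let $x$ end the phase, and write $E=\|e\|$ and $\Delta=c\cdot x-z^*$. Carry out the proof of Lemma 2 with $t=(\Gamma E+\Delta_+)/\gamma\ge\sigma E$, and choose $\tilde x$ of minimum cost. We claim that $x'$ is optimal.

Applying (7) to $(\hat b,\hat u)$, we find a $\lambda\in\mathcal D$ such that

$$c\cdot x'=c\cdot x+\lambda\cdot(y-u)-\sum_J\hat w_Jr_J,$$

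where detours now refer to $c^k+\lambda$. If every route with positive detour was removed entirely, the right side equals $\sum_kb_kd_k(c^k+\lambda)-\lambda\cdot u\le z^*$. Otherwise it is at most $c\cdot x+\Gamma E-t\gamma\le z^*$. This proves the claim.

By (4), (6) and the assumption on $\delta\rho$,

$$\Delta+2\rho E^2\le\tfrac12(\Gamma E+\Delta_+)+\frac{\Gamma^2}{8\rho}+\tfrac14\Gamma E.$$

Inequality (8) gives $\Delta\ge\Delta_+-\Gamma E$. Using also $2\Gamma E\le\rho E^2+\Gamma^2/\rho$, we obtain

$$\tfrac12\Delta_++\rho E^2\le2\Gamma^2/\rho. \tag{9}$$

The two error bounds follow from (8) and (9).

Since $\rho'\le2\rho$, inequality (9) shows that the next phase starts with $f_{\rho'}\le z^*+8\Gamma^2/\rho'$. By (8), every flow has $f_{\rho'}\ge z^*-\Gamma^2/(4\rho')$. Each cycle gains at least $\delta'^2\rho'$, which gives the bound on their number.

b) Here $\delta\rho$ tends to zero, and by part (a) so does $E$. At the end of a phase, split $x$ into path flows and cycle flows. Form $x'$ by replacing the path flows with the shortest path routing. Then $\|x-x'\|_1\le2nD$ and $e\cdot(y'-y)\le nDE$. Applying (8) to the path flows gives $c\cdot(x-x')\ge z^*-z_0-\Gamma E$. Lemma 1 now yields

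$$2nD\rho E\ge z^*-z_0-o(1).$$

Thus every late phase $j$ ends with $E\ge\alpha/\rho_j$, where $\alpha=(z^*-z_0)/(4nD)$.

Let phase $i$ cancel $N_i$ cycles. Each changes $E$ by at most $n\delta_i$, so $\sum_{i>j}n\delta_iN_i\ge\alpha/\rho_j$. If $\delta_i\rho_iN_i\le\beta$ for all $i>j$, this sum is at most $n\beta/((R-1)\rho_j)$. Hence $\beta\ge\alpha(R-1)/n$, for every late $j$. ∎

With $R=2$ the product $\delta\rho$ is constant. If it starts at or below $\gamma/(8h)$, the error bounds halve in each phase while the number of cycles stays bounded. Convergence therefore does not require $\delta\rho$ to tend to zero, and by part (b) that requirement forces the phases to grow.

## 5. Results for Classes of Networks

### 5.1 Networks with small resolution

**Corollary 1:**

Suppose that, for all $b,u\ge0$, feasibility on a network is characterized by the inequalities (2) whose lengths lie in $\{0,1,\dots,q\}$, where $q\ge1$. Then $\sigma\le q\sqrt m$.

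With zero costs, integral data and each commodity started on one path, the algorithm reaches $\|e\|\le\varepsilon<1$ on a feasible instance after

$$O\big(q^2n^2m^3K^2\log(qhB/\varepsilon)\big)$$

cycles. It also decides feasibility in time polynomial in $q$ and the input size.

**Proof:**

Every facet of $\mathcal F$ occurs in every finite description of $\mathcal F$. So each essential vector is a multiple of one of the given vectors or of a unit vector. All of these have $\|\ell\|\le q\sqrt m$ and $g(\ell)\ge1$.

The first phase starts with objective value at most $m(KB)^2$, so it cancels at most $mK^2$ cycles. Theorem 1(a) bounds the length and the number of the later phases. A cycle of mean cost below $-\delta^2$ can be found by at most $K$ negative cycle computations.

To decide feasibility, report infeasibility as soon as a phase ends with $\|e\|>3hq\sqrt m\,\delta$. This is correct by Theorem 1(a). Until it happens, the bound on the length of the next phase remains valid. On an infeasible instance, some given $\ell$ violates (2) by at least 1, so every flow has $\ell\cdot e\ge1$ and $\|e\|\ge1/(q\sqrt m)$. The report is therefore made no later than the first phase with $\delta<1/(3hq^2m)$. ∎

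For the incidence vector of a cut, (2) implies the cut condition. Thus Corollary 1 applies with $q=1$ whenever the cut condition is sufficient. Examples are:

* undirected networks with two commodities (Hu [1963]);
* undirected planar networks with all terminals on one face (Okamura and Seymour [1981]);
* undirected networks that remain planar when the demand edges are added (Seymour [1981]).

The last two classes allow any number of commodities. The algorithm uses neither an embedding nor any cuts.

### 5.2 A doubling network

For the lower bounds we use a network in which each stage doubles a displacement of flow. The possibility of such arithmetic with two commodities goes back to Itai [1978].

Let $L$ be even and $\eta=2^{1-L}$. There are two commodities, each with demand $L$. Stage $i$, for $i=1,\dots,L$, belongs to commodity $k_i=1$ if $i$ is odd and to $k_i=2$ if $i$ is even. It has five nodes $v_i,p_i,q_i,p_i',q_i'$ and a supply arc $(s(k_i),v_i)$. The other arcs are those of the following paths:

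* two *direct* paths, $v_i\to p_i\to q_i\to t(k_i)$ and $v_i\to p_i'\to q_i'\to t(k_i)$;
* for $i<L$, an *overflow* path $v_i\to p_{i+1}\to q_{i+1}\to p'_{i+1}\to q'_{i+1}\to t(k_i)$;
* for $i=L$, an overflow path consisting of the single arc $(v_L,t(2))$.

The arcs $(p_i,q_i)$ and $(p_i',q_i')$ have capacity 1, except that $(p_1,q_1)$ has capacity $1-\eta$. All other arcs have capacity 2. The network is acyclic and has $O(L)$ arcs. Let $z_i$ be the flow on the first arc of the overflow path of stage $i$.

**Lemma 3:**

a) There is a flow $x^0$ with $z_L=0$ and $\|e\|=\eta$.

b) There is a feasible flow with $z_L=1$.

c) Every flow satisfies $z_L\ge1-2^L(L+2)\|e\|$.

**Proof:**

a) Send one unit on every direct path.

b) Send $2^{i-1}\eta$ units on the overflow path of stage $i$, and fill the remaining capacity of the direct paths. Each stage then ships exactly 2 units.

c) Write $E=\|e\|$. Each supply arc carries at most $2+E$ units. Since the demands are met, each carries at least $2-LE$.

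The overflow of stage $i-1$ cannot leave through $t(k_i)$, so it crosses both $(p_i,q_i)$ and $(p_i',q_i')$. All flow out of $v_i$ other than $z_i$ crosses at least one of these arcs. Hence, for $i\ge2$,

$$(2-LE-z_i)+2z_{i-1}\le2+2E.$$

That is, $z_i\ge2z_{i-1}-(L+2)E$. In the same way, $z_1\ge\eta-(L+2)E$. The claim follows by induction. ∎

This network also shows why subdeterminants cannot explain Corollary 1. Consider a feasible system $Ax\le r$, where $A$ is integral, has $N$ columns, and has all subdeterminants at most $S$ in absolute value. Cook, Gerards, Schrijver and Tardos [1986] showed that a point violating each inequality by at most $\eta$ is within $NS\eta$ of a solution in the maximum norm. By Lemma 3, the doubling network has $S\ge2^{L-1}/N$. The same argument applies to its undirected version, after deleting the columns of the connecting arcs that oppose the orientation. That version thus has exponential subdeterminants, although it has $\sigma\le\sqrt m$ by Hu's theorem.

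### 5.3 Fixed demand graphs

The *demand graph* $H$ has an edge from $s(k)$ to $t(k)$ for each commodity. We use the following metric packing theorem, due to Karzanov [1985, 1990] and completed by Hirai [2010].

*There is a finite list of connected graphs with the following property. Let a connected undirected network have even integral edge lengths $\ell\ge0$, and suppose that its demand graph has no three pairwise disjoint edges. Then there are functions $\mu_1,\dots,\mu_r$ on pairs of nodes, each obtained by mapping the nodes into a listed graph and taking distances there, such that $\sum_j\mu_j\le\ell$ on every edge and $\sum_j\mu_j(s(k),t(k))=d_k(\ell)$ for every $k$.*

**Theorem 3:**

Fix $H$, and consider zero cost problems with demand graph $H$ in which every original arc or edge has a capacity. In the undirected case, call $H$ *easy* if it has no three pairwise disjoint edges. In the directed case, call it easy if all commodities share a source or all share a sink.

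a) If $H$ is easy, then on feasible instances every phase after the first cancels $O(n^2m^3K^2)$ cycles.

b) Otherwise, there are arbitrarily large networks, with feasible instances and starting flows, on which every execution has a phase after the first that cancels $2^{\Omega(n)}$ cycles.

**Proof:**

a) In the directed case the cut condition is sufficient, by the max-flow min-cut theorem.

In the undirected case we may treat each component separately. An infeasible instance violates (2) for some even integral $\ell$. By the packing theorem, it then violates (2) for the restriction of some $\mu_j$ to the edges. These lengths are integers bounded by an absolute constant.

In both cases Corollary 1 gives $\sigma=O(\sqrt m)$, and Theorem 1(a) applies.

b) We construct a feasible instance of size $O(L)$ and a flow with $\|e\|\le2\eta$ whose distance from every feasible flow is at least 1. Lemma 2 then gives $\sigma\ge1/(4h\eta)=2^{\Omega(L)}$, and Theorem 1(b) finishes the proof. Commodities of $H$ that are not used below receive zero demand and a direct link of zero capacity.

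*Directed networks.* Since $H$ is not easy, it has two commodities with different sources and different sinks. Add the nodes of $H$ to the doubling network. Attach these two commodities to its sources and sinks by four arcs of capacity $L$.

The source of one commodity may be the sink of the other. Even so, a simple path of either commodity on arcs of positive capacity must enter and leave the doubling network at its own terminals. By Lemma 3, every feasible flow has $z_L\ge1$, whereas the extension of $x^0$ has $z_L=0$.

*Undirected networks.* We force the orientation by a third commodity, a device used by Vygen [1995]. For each node $v$ of the doubling network, let $\beta(v)$ be its outgoing capacity, minus its incoming capacity, minus its net supply of the first two commodities. These numbers sum to zero.

For a large $M$, add arcs $(s(3),v)$ and $(v,t(3))$ for every such $v$, with capacities $M+\beta(v)$ and $M$. Let $b_3$ be $M$ times the number of these nodes. The flow in Lemma 3(b) extends to a flow that saturates every arc, with commodity 3 taking all unused capacity. The same recipe with $\eta$ replaced by 0 extends $x^0$. Its load differs from the capacities on only three arcs, by $\eta$ on each, so $\|e\|\le2\eta$.

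The enlarged network is acyclic. Number its nodes in a topological order $\pi$, give arc $(i,j)$ the length $\ell_{ij}=\pi(j)-\pi(i)$, and make all arcs undirected. The saturating flow shows that

$$\ell\cdot u=\sum_kb_k\big(\pi(t(k))-\pi(s(k))\big).$$

A path of commodity $k$ has length at least $\pi(t(k))-\pi(s(k))$, and is strictly longer if it opposes the orientation anywhere. Hence all paths of a feasible flow follow the orientation. Those of commodities 1 and 2 then form a feasible flow in the doubling network. By Lemma 3(c), commodity 2 sends at least one unit over the last overflow edge, where it sends none in $x^0$. ∎

### 5.4 The bound $2nD/\delta$

The lower bounds above use a chosen starting flow. With costs, the standard start is enough.

**Theorem 4:**

Fix an initial penalty $\rho_0>0$ and a rate $1<R<2$. In the doubling network, give the arc $(v_L,t(2))$ cost 1 and all other arcs cost 0, and start each commodity on a shortest path. For large $L$, every execution that obeys rule (ii) has a phase with $\delta=2^{-\Theta(L)}$ that cancels $\Omega(1/(\delta\log L))$ cycles.

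**Proof:**

Once $\delta\le1$, the flow is a multiple of $\delta$. The network is acyclic, so every flow has $\|x\|_1\le nD$. By convexity and Lemma 1, such a phase ends with

$$f_\rho(x)\le f_\rho(x')+4\delta\rho nD\quad\text{for every flow }x'. \tag{10}$$

Let $j$ be the last phase with $\rho\eta^2\le1/8$. Then $j=\Theta(L)$. Since $R<2$, for large $L$ we have $4\delta\rho nD\le1/8$ in phase $j$ and in all later phases. Taking $x'=x^0$ in (10) shows that phase $j$ ends with $z_L\le1/4$.

Taking $x'$ from Lemma 3(b) shows that each later phase ends with $\rho\|e\|^2\le2$. By Lemma 3(c), such a phase ends with $z_L\ge1/2$ once $\rho\ge8\cdot4^L(L+2)^2$. This occurs $O(\log L)$ phases after phase $j$. One of these phases raises $z_L$ by $\Omega(1/\log L)$, and each cycle changes $z_L$ by at most $\delta$. ∎

Here $nD=O(L^2)$, so the bound $2nD/\delta$ is attained up to a power of $\log(1/\delta)$. Rule (i) was not used, and the theorem also covers the unrestricted search.

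## 6. Extensions and Summary

For feasible zero cost problems, the worst case length of a scaling phase is determined, up to a polynomial factor, by the resolution of the network. The same structure that gives a network simple certificates of infeasibility also lets a small excess be removed by a small rerouting, and this keeps the phases short. On the networks of Corollary 1, binary search extends the result to the maximum concurrent flow problem, with logarithmic dependence on the accuracy.

Our polynomial bounds are large. They are not meant to compete with algorithms designed for a single class, and we have made no computational tests. Three questions remain. The first is the true size of the factor $O(h^2)$ between the two parts of Theorem 1. The second is whether Theorem 1(b) has an analogue when each commodity must start on a single path. The third is whether the constants in Theorem 2 admit matching lower bounds on every network.
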